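\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\W}{\mathscr{W}_\tau}
\newcommand{\Ot}{\mathscr{O}_\tau}

\title{Robust Regression with the Welsch Loss:\\
A Short Proof of the Deviation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Welsch estimator resists gross outliers because its loss is bounded, but this also makes the loss non-convex. Hammouda, Ndaoud and Seghouane stated a sub-Gaussian deviation bound for this estimator under heavy-tailed noise and adversarial contamination of the responses. We give a short proof. The mean value theorem, applied to one residual at a time, bounds the estimation error by $16$ times the norm of the gradient at the true parameter. That gradient is a conditionally sub-Gaussian vector plus a sum over the corrupted observations. We need only two moments of the noise, and we prove, rather than assume, that the minimizer lies in a basin of attraction. The original statement omits two conditions, on the temperature and on the confidence level. Both hold in its application to the tuned estimator, and we show that the statement is false without either one.
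\end{abstract}

\section{Introduction}
A single corrupted response can move the least squares estimator arbitrarily far. Huber's loss \citep{huber} caps the influence of each response, and it gives nearly optimal rates even when an adversary chooses the corruptions \citep{dt}. Redescending losses go further, since they give very large residuals almost no influence. The Welsch loss \citep{dw} is a standard example.

The main theorem of \citet[Theorem 2]{hns}, a paper we refer to as HNS, concerns the Welsch estimator $\hat\beta$ with temperature $\tau$, computed from $n$ observations in dimension $p$. Let $o'$ count the observations that are corrupted or carry large noise. The theorem asserts that if $n\ge C(o'+p)$ and $\hat\beta$ lies in a certain basin of attraction, then with probability at least $1-\delta$,
\begin{equation}\label{hns}
\|\hat\beta-\beta^*\|\le C\left(\frac1{\sqrt\tau}\,\frac{2o'}{n}\sqrt{\log\frac{en}{2o'}}+\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}{n}}\right).
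\end{equation}
The purpose of this note is to prove this bound simply.

\subsection{Related work}
The only earlier argument for \eqref{hns} that we know is that of HNS. They study the Hessian through the extreme eigenvalues of submatrices of the design. They then relabel the largest noise values as outliers, using order-statistics estimates from \citet{mnw}. Finally they split the weighted normal equations at $\hat\beta$ into three terms. The weights depend on $\hat\beta$, and this makes the noise term delicate. HNS handle it by projecting the noise onto the column space of the design. That step has a gap, because reweighting the rows changes the column space. Our proof never meets this term.

The scheme that we follow, local curvature combined with a bound on the gradient at the truth, is standard. \citet{loh} uses it for non-convex robust losses and \citet{szf} for Huber's loss. The closest argument is the analysis of Huber regression by \citet{pjl}, who obtain curvature from the stability of the design under deletion of rows. Spectral bounds over all subsets of rows appear in \citet{bjk} and in HNS. Another route is uniform convergence of the gradient and the Hessian \citep{mbm}. \citet{zmsx} take it for a class of losses that includes Welsch's, with symmetric noise, a bounded parameter set and Huber's contamination model, and they lose a logarithmic factor.

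The idea of defining a basin by counting small residuals is due to HNS. Our exponential moment bound on the noise follows \citet{catoni}. Lemma~\ref{lem:gap} combines a two-moment bound on a Laplace transform, in the manner of \citet{bennett}, with known constraints on the moments of strictly sub-Gaussian variables \citep{amn}.

\subsection{Contributions}
The results are stated in Section~\ref{sec:theory} and proved in the Supplementary Material.
\begin{itemize}
\item[-] In Section~\ref{sec:landscape} we show that the gradient is strongly monotone between any two points of a basin, although the basin need not be convex. The proof is one chain of inequalities. We also show that the basin contains the global minimizer.
\item[-] In Section~\ref{sec:deviation} we deduce \eqref{hns} from a bound on the single vector $\nabla f(\beta^*)$, where $f$ is the objective. This removes the data-dependent weights, the projection, the order statistics and the union bound on smallest eigenvalues.
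\item[-] In Section~\ref{sec:range} we explain the two conditions that must be added to the original statement.
\end{itemize}
When $\tau$ is below an absolute constant, or when $\hat\beta$ is assumed to fit all but a small fraction of the sample, the only result we cite is the textbook bound on the singular values of a sub-Gaussian matrix. To cover every minimizer at every $\tau$, we add the Vapnik--Chervonenkis inequality for half-spaces. We do not revisit the algorithm of HNS or their results on debiasing and asymptotic normality.

\subsection{Adversarial contamination in linear regression}
We observe a matrix $X\in\R^{n\times p}$ with rows $X_i^\top$, and the vector
\[
Y=X\beta^*+\theta+\xi .
\]
Here $\xi$ is the noise, and $\theta$ is chosen by an adversary who knows $X$, $\xi$ and $\beta^*$. For $\tau>0$ put
\[
\rho(x)=1-e^{-x^2/2},\qquad \psi(x)=\rho'(x)=xe^{-x^2/2},\qquad r_i(\beta)=\sqrt\tau\,(Y_i-X_i^\top\beta).
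\]
The Welsch estimator solves
\begin{equation}\label{est}
\hat\beta\in\arg\min_{\beta\in\R^p}f(\beta),\qquad f(\beta)=\frac1{n\tau}\sum_{i=1}^n\rho(r_i(\beta)).
\end{equation}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm. The matrix $X_S$ consists of the rows of $X$ indexed by $S$. The function $\psi$ acts on vectors coordinatewise, so that
\[
\nabla f(\beta)=-\frac{X^\top\psi(r(\beta))}{n\sqrt\tau}.
\]
The rescaled noise is $z=\sqrt\tau\,\xi$. We set $L(k)=k\log(en/k)$, which increases on $[0,n]$. Both $L(k)$ and $k\sqrt{\log(en/k)}$ are read as $0$ at $k=0$. The letters $C,c,K,\kappa$, with or without subscripts, denote positive absolute constants, and $C$ may change from line to line.

\section{On the error of the Welsch estimator}\label{sec:theory}
We work under the assumptions of HNS, without their condition on higher moments of the noise.

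\begin{assumption}
The vector $\theta$ has support $O$, of cardinality $o$, and is otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{a:design}
The $X_i$ are i.i.d.\ and centered, with $\E X_1X_1^\top=\mathrm I_p$ and $\E e^{\langle u,X_1\rangle}\le e^{\|u\|^2/2}$ for all $u\in\R^p$.
\end{assumption}

\begin{assumption}
The $\xi_i$ are i.i.d., centered, of variance one, and independent of $X$.
\end{assumption}

As in HNS, let $O'=O\cup\{i:r_i(\beta^*)^2\ge1/2\}$ and $o'=|O'|$. Fix $\tau>0$ and $\delta\in(0,1/2]$, and put $t=\log(5/\delta)$. Our condition on the sample size is
\begin{equation}\label{size}
n\ge C_0\,(o'+p+t).
\end{equation}
The number $o'$ is random. Accordingly, ``with probability at least $1-\delta$ under \eqref{size}'' means that, on an event of that probability, the conclusion holds for every $\theta$ that satisfies \eqref{size}. A single event, depending only on $(X,\xi)$, serves for all our statements.

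\subsection{On the loss landscape}\label{sec:landscape}
The basin of HNS, which depends on a constant $D$, is
\[
\Ot=\bigl\{\beta:\ \#\{i:r_i(\beta)^2\le1/2\}\ge Dn\bigr\}.
\]
We use a slightly larger threshold. For a small constant $\kappa$, let
\[
B(\beta)=\{i:|r_i(\beta)|>4/5\},\qquad \W=\{\beta:|B(\beta)|\le\kappa n\}.
\]
Thus $\Ot\subset\W$ when $D\ge1-\kappa$. Also $\beta^*\in\W$ under \eqref{size}, because $B(\beta^*)\subset O'$.

\begin{theorem}\label{thm:mono}
With probability at least $1-\delta$ under \eqref{size},
\[
\langle\nabla f(\beta)-\nabla f(\gamma),\beta-\gamma\rangle\ge\tfrac1{16}\|\beta-\gamma\|^2
\qquad\text{for all }\beta,\gamma\in\W .
\]
\end{theorem}

Convexity of $\W$ is not needed, because a residual that is small at both ends of a segment is small all along it. The next statement makes any basin hypothesis on the minimizer unnecessary.

\begin{proposition}\label{prop:loc}
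With probability at least $1-\delta$ under \eqref{size}, the ball $\{\beta:\sqrt\tau\|\beta-\beta^*\|\le c_0\}$ is contained in $\W$, and $f>f(\beta^*)$ outside this ball. Consequently \eqref{est} has exactly one solution, and it is the only stationary point of $f$ in $\W$.
\end{proposition}

\subsection{Non-asymptotic deviation bounds}\label{sec:deviation}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$ under \eqref{size}, the following holds. If $\hat\beta$ is a solution of \eqref{est}, or a stationary point of $f$ in $\W$, then
\begin{equation}\label{main}
\|\hat\beta-\beta^*\|\le C\left(\frac1{\sqrt\tau}\,\frac on\sqrt{\log\frac{en}{o}}+\sqrt{1+\frac{o+t}{n\tau}}\;\sqrt{\frac{p+t}{n}}\right).
\end{equation}
In particular, \eqref{hns} holds whenever $n\tau\ge o+\log(1/\delta)$.
\end{theorem}

The theorem covers every solution of \eqref{est} in $\Ot$, whatever the value of $D$. By Proposition~\ref{prop:loc}, it also covers any stationary point that a local method finds within distance $c_0/\sqrt\tau$ of $\beta^*$. The first term of \eqref{main} involves $o$ in place of the larger number $o'$.

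Tuning $\tau$ gives the rate of HNS, Proposition 2, without the extra logarithm in its last term.

\begin{proposition}\label{prop:rate}
Let $\ell\in[2,\infty]$. Suppose that $o\le k$ for a known integer $k$, and that $n\ge C(k+p+t)$. Take $\tau=c\,((k+t)/n)^{2/\ell}$. Then, with probability at least $1-\delta$, problem \eqref{est} has a unique solution, and
\[
\|\hat\beta-\beta^*\|\le C\left(\Bigl(\frac kn\Bigr)^{1-1/\ell}\sqrt{\log\frac{en}{k}}+\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}{n}}\right),
\]
where the first term is $0$ if $k=0$.
\end{proposition}

No moment of order $\ell$ is required. The reason is that the design is centered and independent of the noise, so the uncorrupted gradient at $\beta^*$ has mean zero for every $\tau$.

\subsection{On the range of validity}\label{sec:range}
Compared with the statement in HNS, we obtain \eqref{hns} under two further conditions:
\[
n\tau\ge o+\log(1/\delta)\qquad\text{and}\qquad n\ge C\log(1/\delta).
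\]
Both hold in the setting of their Proposition 2. By \eqref{main}, weakening the first by a constant factor only changes the constant in \eqref{hns}. Neither condition can be deleted. Section~\ref{app:ex} gives counterexamples to \eqref{hns} with $n\tau\ll o$, with $n\tau\ll\log(1/\delta)$, and with $\log(1/\delta)=n$.

The theorem of HNS is stated for solutions of \eqref{est}. Its extension to all stationary points in $\Ot$ holds for $D\ge1-\kappa$, by Theorem~\ref{thm:main}. This includes the range used in their Hessian computation, where at most $2o'$ residuals are large. A fourth example shows that the extension fails for $D<1/2$. We make no claim about it for intermediate $D$.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

\section{Technical results}
We cite two textbook results. The second is used only in Section~\ref{app:loc}.

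\begin{theorem}[{\citealp[Theorem 4.6.1]{ver}}]\label{thm:sv}
Let $A\in\R^{m\times p}$ have rows satisfying Assumption~\ref{a:design}, and let $u\ge1$. With probability at least $1-e^{-u}$, every unit vector $v$ satisfies $\bigl|\|Av\|-\sqrt m\bigr|\le K_0\sqrt{p+u}$.
\end{theorem}

\begin{theorem}[{Vapnik--Chervonenkis; \citealp[Theorem 12.5 and Chapter 13]{dgl}}]\label{thm:vc}
Let $P_n$ be the empirical measure of $n\ge d+1$ i.i.d.\ points with law $P$ on $\R^d$, and let $\eta>0$. With probability at least $1-8\bigl(\frac{en}{d+1}\bigr)^{d+1}e^{-n\eta^2/32}$, every closed half-space $H$ satisfies $|P_n(H)-P(H)|\le\eta$.
\end{theorem}

The constants are chosen in the order $K,\kappa,c_0,\eta$. The constant $C_0$ comes last, and is large in terms of the others.

\begin{lemma}\label{lem:event}
If $n\ge C_0(p+t)$, then with probability at least $1-4\delta/5$ we have
\begin{align}
\tfrac n2\|v\|^2\le\|Xv\|^2&\le2n\|v\|^2 &&\text{for all }v\in\R^p,\label{e1}\\
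\|X_S\|^2&\le K\bigl(p+t+L(|S|)\bigr) &&\text{for all }S\subset\{1,\dots,n\},\label{e2}\\
\|X^\top\psi(z)\|^2&\le K(p+t)\,\|\psi(z)\|^2,\label{e3}\\
\tfrac12\|\psi(z)\|^2\le\textstyle\sum_i\rho(z_i)&\le n\tau/2+t.\label{e4}
\end{align}
\end{lemma}

\begin{proof}
We show that each line fails with probability at most $e^{-t}=\delta/5$.

For \eqref{e1}, apply Theorem~\ref{thm:sv} to $X$ with $u=t$.

For \eqref{e2}, apply it to each $X_S$ with $|S|=k\ge1$ and $u=t+2L(k)$. Since $k\le L(k)$ and $\binom nk\le e^{L(k)}$, the failure probabilities sum to at most $e^{-t}\sum_{k\ge1}e^{-k}\le e^{-t}$.

For \eqref{e3}, condition on $\xi$ and assume $\psi(z)\neq0$. The vector $X^\top\psi(z)/\|\psi(z)\|$ satisfies Assumption~\ref{a:design}, so the theorem applies with $m=1$ and $u=t$.

For \eqref{e4}, note that $ye^{-2y}\le1-e^{-y}\le\log(1+y)$ for $y\ge0$. With $y=x^2/2$ this reads $\psi(x)^2/2\le\rho(x)\le\log(1+x^2/2)$. Hence $\E\exp\sum_i\rho(z_i)\le(1+\tau/2)^n\le e^{n\tau/2}$, and Markov's inequality concludes.
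\end{proof}

In Sections \ref{app:mono}--\ref{app:main} we work on this event and assume \eqref{size}.

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}
Choose $\kappa\in(0,1/2)$ with $2K\kappa\log(e/(2\kappa))\le1/24$. Let $\beta,\gamma\in\W$, $d=\beta-\gamma$ and $S=B(\beta)\cup B(\gamma)$. Then $|S|\le2\kappa n$, so \eqref{e2} and \eqref{size} give $\|X_S\|^2\le n/12$.

The function $\psi'(x)=(1-x^2)e^{-x^2/2}$ is at least $1/4$ on $[-4/5,4/5]$, and at least $-2e^{-3/2}>-1/2$ everywhere. By the mean value theorem there are points $\zeta_i$ between $r_i(\beta)$ and $r_i(\gamma)$, so that $|\zeta_i|\le4/5$ for $i\notin S$, with
\[
n\langle\nabla f(\beta)-\nabla f(\gamma),d\rangle
=\sum_{i=1}^n\psi'(\zeta_i)(X_i^\top d)^2
\ge\frac14\|Xd\|^2-\frac34\|X_Sd\|^2
\ge\Bigl(\frac n8-\frac n{16}\Bigr)\|d\|^2 .
\]
The last step uses \eqref{e1}. \qed

\section{Proof of Proposition \ref{prop:loc}}\label{app:loc}

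\begin{remark}
If $\tau\le\kappa/4$, one line places every solution $\hat\beta$ of \eqref{est} in $\W$, and this is all that Theorem~\ref{thm:main} needs from this section. Indeed $\rho(4/5)>1/4$ and $\rho\le1$, so \eqref{e4} gives
\[
|B(\hat\beta)|\le4n\tau f(\hat\beta)\le4n\tau f(\beta^*)\le4(o+n\tau/2+t)\le\kappa n .
\]
\end{remark}

For general $\tau$ we compare $f$ with the expected loss on clean data.

\begin{lemma}\label{lem:gap}
If $a^2\le1/2$ and $v\in\R^p$, then $\E\rho(a-X_1^\top v)\ge\rho(a)+\min(\|v\|^2,1)/100$.
\end{lemma}

\begin{proof}
Assume $v\ne0$ and let $U=X_1^\top v$, so that $\E U=0$ and $\E U^2=\|v\|^2$. Expanding $\E e^{\lambda U}\le e^{\lambda^2\|v\|^2/2}$ at $\lambda=0$ gives $\E U^3=0$ and $\E U^4\le3\|v\|^4$. Put $y=(a-U)^2/2$, $b=a^2/2\le1/4$ and $\sigma=\|v\|^2/2$. Then
\[
m:=\E y=b+\sigma,\qquad
\frac{\E y^2}{m}\le w:=\frac{b^2+6b\sigma+3\sigma^2}{m}=b+\frac{\sigma(2b+3m)}{m}\le3m .
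\]
The function $h(x)=(1-e^{-x})/x=\int_0^1e^{-xs}\,ds$ is convex, decreasing and $\frac12$-Lipschitz on $[0,\infty)$, with $h(0)=1$. Jensen's inequality for the probability measure $y\,d\Prob/m$ yields
\[
\E\rho(a-U)=\E[y\,h(y)]\ge m\,h(w).
\]
If $m\ge2/5$, then $mh(w)\ge mh(3m)\ge(1-e^{-6/5})/3>0.232$, while $\rho(a)\le1-e^{-1/4}<0.222$. If $m<2/5$, we use $h(w)\ge h(b)-(w-b)/2$, $bh(b)=\rho(a)$ and $h(b)\ge7/8$ to get
\[
mh(w)\ge\rho(a)+\sigma\Bigl(h(b)-b-\frac{3m}2\Bigr)
\ge\rho(a)+\sigma\Bigl(\frac78-\frac14-\frac35\Bigr)=\rho(a)+\frac{\|v\|^2}{80}.\qedhere
\]
\end{proof}

Set $c_0=\sqrt\kappa/22$ and $\eta=c_0^2/1000$. By \eqref{size} we have $o\le o'\le\eta n$. Write $v=\sqrt\tau(\beta-\beta^*)$.

\paragraph{Inside the ball.}
If $i\in B(\beta)\setminus O'$, then $|X_i^\top v|>4/5-1/\sqrt2>1/11$. For $\|v\|\le c_0$, \eqref{e1} therefore gives
\[
|B(\beta)|\le o'+121\|Xv\|^2\le\eta n+\kappa n/2\le\kappa n .
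\]

\paragraph{Outside the ball.}
Apply Theorem~\ref{thm:vc}, with accuracy $\eta/2$, to the points $(X_i,z_i)\in\R^{p+1}$. Since $n\ge C_0(p+t)$, with probability at least $1-\delta/5$ we have, for all $v\in\R^p$ and $s>0$,
\begin{equation}\label{e5}
\Bigl|\tfrac1n\#\{i:|z_i-X_i^\top v|\ge s\}-\Prob\bigl(|z_1-X_1^\top v|\ge s\bigr)\Bigr|\le\eta .
\end{equation}
Together with Lemma~\ref{lem:event}, this defines our event of probability at least $1-\delta$.

Let $R(v)=\E\rho(z_1-X_1^\top v)$. Integrate \eqref{e5} against the probability density $\psi(s)$ on $(0,\infty)$, and use $0\le\rho\le1$ for the indices in $O$. This gives
\[
|\tau f(\beta)-R(v)|\le\eta+o/n\le2\eta\qquad\text{for all }\beta .
\]
Every $i$ with $z_i^2\ge1/2$ belongs to $O'$, so \eqref{e5} at $v=0$ also gives $q:=\Prob(z_1^2\ge1/2)\le2\eta$. For $\|v\|\ge c_0$, Lemma~\ref{lem:gap}, applied conditionally on $z_1$, now shows that
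\[
\tau f(\beta)-\tau f(\beta^*)\ge R(v)-R(0)-4\eta
\ge(1-q)\frac{c_0^2}{100}-q-4\eta\ge\frac{c_0^2}{100}-8\eta>0 .
\]

Hence $f$ attains its minimum, and does so only in the ball. Each minimizer is thus a stationary point in $\W$, and Theorem~\ref{thm:mono} allows at most one such point. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By hypothesis or by Proposition~\ref{prop:loc}, we have $\hat\beta\in\W$ and $\nabla f(\hat\beta)=0$. Theorem~\ref{thm:mono} with $\gamma=\beta^*$ and the Cauchy--Schwarz inequality give
\[
\|\hat\beta-\beta^*\|\le16\,\|\nabla f(\beta^*)\|=\frac{16}{n\sqrt\tau}\,\|X^\top\psi(r(\beta^*))\| .
\]
The vectors $\psi(r(\beta^*))$ and $\psi(z)$ agree outside $O$, and $|\psi|\le1$. By \eqref{e2}--\eqref{e4},
\begin{align*}
\|X^\top\psi(r(\beta^*))\|
&\le\|X^\top\psi(z)\|+2\sqrt o\,\|X_O\|\\
&\le\sqrt{K(p+t)(n\tau+2t)}+2\sqrt{Ko\,(p+t+L(o))}\\
&\le C\Bigl(\sqrt{oL(o)}+\sqrt{(n\tau+o+t)(p+t)}\Bigr).
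\end{align*}
This proves \eqref{main}. To obtain \eqref{hns}, use $oL(o)\le2o'L(2o')$ and $t\le4\log(1/\delta)$. The latter gives $(o+t)/(n\tau)\le4$ when $n\tau\ge o+\log(1/\delta)$. \qed

\begin{remark}
The convention $\delta\le1/2$ costs nothing. For larger $\delta$ we have $t\le3p$, and Markov's inequality lets us replace the right side of \eqref{e4} by $5n\tau$. The same lines then give \eqref{hns}.
\end{remark}

\section{Proof of Proposition \ref{prop:rate}}
Take $c=1/(5C_0)$ and $n\ge12C_0(k+p+t)$, so that $\tau\le c$. Since $\rho(1/\sqrt2)>1/5$, inequality \eqref{e4} gives $o'\le k+5(n\tau/2+t)$. Therefore
\[
C_0(o'+p+t)\le n/2+6C_0(k+p+t)\le n,
\]
which is \eqref{size}. Now apply Proposition~\ref{prop:loc} and \eqref{main}, using $oL(o)\le kL(k)$, $n\tau\ge c(k+t)$ and $\tau\ge c(k/n)^{2/\ell}$. \qed

\medskip
For finite $\ell$, the same proof allows any fixed prefactor in $\tau$, with constants that depend on the prefactor and on $\ell$.

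\section{Examples for Section \ref{sec:range}}\label{app:ex}
These examples play no part in the proofs above. In all of them the entries of $X$ are independent random signs, so Assumption~\ref{a:design} holds, and $n\to\infty$. Since $|\psi'|\le1$, the gradient of $f$ is $(\|X\|^2/n)$-Lipschitz. Every stationary point therefore satisfies
\begin{equation}\label{lower}
\|\hat\beta-\beta^*\|\ge\frac{\|X^\top\psi(r(\beta^*))\|}{\sqrt\tau\,\|X\|^2}.
\end{equation}
A solution of \eqref{est} has at most $5n\tau f(\beta^*)$ residuals with $r_i^2>1/2$. On the events considered in (a)--(c), both $\tau f(\beta^*)$ and $(p+L(2o'))/n$ tend to $0$. So all the hypotheses of HNS, including $\hat\beta\in\Ot$, hold there for any fixed $D\in(0,1)$.

\paragraph{(a) The case $n\tau\ll o$.}
Let the $\xi_i$ be random signs, and take $p=o^2$, $n=o^3$, $\tau=2/n$ and $\delta=1/4$. The adversary sets $r_i(\beta^*)=\pm1$ for $i\le o$, so that $o'=o$. The average of $\|X^\top\psi(r(\beta^*))\|^2$ over these signs is at least $op/e=n/e$, and the adversary picks signs that reach this value. With probability at least $3/4$, a solution exists by Proposition~\ref{prop:loc}, and \eqref{e1} and \eqref{lower} give $\|\hat\beta-\beta^*\|\ge(8e)^{-1/2}$. The right side of \eqref{hns} is at most $C\sqrt{(\log o)/o}$, which tends to $0$.

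\paragraph{(b) The case $n\tau\ll\log(1/\delta)$.}
Let $\xi_i$ equal $n$ and $-n$ with probability $1/(2n^2)$ each, and $0$ otherwise. Take $p=1$, $\theta=0$, $\tau=1/(4n^2)$ and $\delta=1/(4n)$, so that $o'=0$. A solution exists, since $f$ tends to its supremum at infinity. With probability at least $1/(2n)>\delta$, exactly one $\xi_i$ is nonzero. Then \eqref{lower} gives $|\hat\beta-\beta^*|\ge2\psi(1/2)=e^{-1/8}$. The right side of \eqref{hns} tends to $0$.

\paragraph{(c) The case $\log(1/\delta)=n$.}
Keep the noise of (b), and take $p=2$, $\theta=0$, $\tau=1$ and $\delta=e^{-n}$. With probability at least $2^{-n-1}>\delta$, the noise vanishes and the two columns of $X$ coincide. Then $\beta^*+s(1,-1)^\top$ solves \eqref{est} for every $s\in\R$, and no finite bound holds.

\paragraph{(d) Stationary points when $D<1/2$.}
Let the $\xi_i$ be random signs, and take $p=2$ and $\tau=1/8$. The objective splits into two location problems, in $\beta_1+\beta_2$ and in $\beta_1-\beta_2$. Each involves a fraction of the sample that tends to $1/2$ in probability. One sufficiently large outlier creates an arbitrarily distant local minimum in one problem. The minimizer of the other lies between its extreme data points, so all its residuals satisfy $r_i^2\le4\tau=1/2$. With probability tending to one, $\Ot$ thus contains a local minimizer of $f$ as far from $\beta^*$ as the adversary wishes.

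\end{document}
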